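# How Much Noise Does It Take to Escape Local Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Li and Yuan showed that stochastic gradient descent (SGD) approaches a target $x^*$ when the loss, convolved with the gradient noise, is one point strongly convex around $x^*$. We determine how far any algorithm can improve on their guarantee when full-batch gradients are free and only stochastic gradients are counted.

Let the loss be $L$-smooth, let $c$ be the convexity constant, and let $\rho$ be the radius of the convolution. In high dimension, the best squared distance to $x^*$ achievable with $n$ stochastic gradients is $\Theta\big(L^2\rho^2/(c^2(n+1))\big)$. The lower bound holds for randomized algorithms that make exponentially many exact queries. It holds even if the convolved loss is strongly convex and the noise matches the uniform distribution on a sphere in any prescribed number of moments. For strongly convex convolutions we also determine the optimal excess loss.

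It follows that no noise is needed at the step sizes of the original theorem. At step size $1/(2L)$, on our instances, SGD uses the fewest stochastic gradients possible up to a logarithm.

## 1 Introduction

SGD minimizes a loss $f:\mathbb R^d\to\mathbb R$ through the updates $x_{t+1}=x_t-\eta(\nabla f(x_t)+\omega_t)$. Here $\eta$ is the step size, and the noise $\omega_t\sim W(x_t)$ has mean zero and norm at most $r$.

For a convex loss, someone with free access to $\nabla f$ has no use for stochastic gradients. For a non-convex loss the noise may help, and Kleinberg, Li and Yuan [8] gave an explanation. The points $y_t=x_t-\eta\nabla f(x_t)$ satisfy

$$y_{t+1}=y_t-\eta\omega_t-\eta\nabla f(y_t-\eta\omega_t),\tag{1}$$

so on average they descend a convolution of $f$. Their hypothesis is that this convolution is well behaved.

**Assumption 1 ([8]).** For every $x\in\mathbb R^d$, the point $y=x-\eta\nabla f(x)$ satisfies
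$$\big\langle \mathbb E_{\omega\sim W(x)}\nabla f(y-\eta\omega),\,y-x^*\big\rangle\ge c\|y-x^*\|^2 .$$

For $L$-smooth $f$ and $\eta<\min\{\frac1{2L},\frac c{L^2},\frac1{2c}\}$, their theorem gives $\|y_t-x^*\|^2=O(\eta r^2/c)$ with constant probability after $\tilde O(1/(\eta c))$ steps.

SGD draws fresh noise at each of these steps, and it is not clear that it has to. Another algorithm might draw a few noise vectors and reuse them, or imitate $W$ with artificial noise of the same covariance. It might also give up on noise and search the landscape with exact gradients. We find the limit of all such strategies. Throughout, let
$$\rho=\eta r,\qquad \kappa=L/c .$$

**Theorem 1 (Main Theorem, Informal).** *In high dimension, an algorithm that uses $n$ stochastic gradients and exponentially many exact queries cannot guarantee, under Assumption 1, better than*
$$\|\hat x-x^*\|^2=\Omega\Big(\frac{\kappa^2\rho^2}{n+1}\Big),\qquad f(\hat x)-\min f=\Omega\Big(L\rho^2\Big(1+\frac{\kappa}{n+1}\Big)\Big).$$
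*This remains true if it is told any prescribed number of moments of the noise.*

Theorem 3 gives an algorithm that matches the first bound, and also the second when the convolved loss is strongly convex. So the accuracy $\eta r^2/c$ of [8] costs about $\eta L^2/c$ stochastic gradients. The condition $\eta<c/L^2$ says exactly that this number is less than one. At $\eta=1/(2L)$ it is of order $\kappa$, the time scale of SGD itself.

### 1.1 Related Work

Convergence through smoothing has been studied for graduated optimization [6] and for perturbed SGD [15]. These results are upper bounds. Ozgul et al. [11] separate fixed from decaying learning rates, which compares two versions of SGD.

The classical lower bounds for stochastic optimization [1, 10] rely on noise to conceal the gradient, so they do not apply when exact gradients are free. Lower bounds for approximately convex or perturbed objectives [7, 12, 13] allow exact evaluations and hide a direction in high dimension, as we do. They have no counterpart of the parameter $n$. Algorithms with both kinds of oracle appear in [9], where the exact gradients are the scarce resource.

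The closest lower bound is that of Amir, Carmon, Koren and Livni [2]. In stochastic convex optimization, they show that full-batch methods need $\Omega(\varepsilon^{-4})$ steps to generalize as well as SGD does in $O(\varepsilon^{-2})$ steps. They conclude that data-independent noise cannot replace sampling, a question raised by noise injection methods such as [17]. Our separation concerns the loss being optimized and is exponential. It also quantifies the value of each additional stochastic gradient. We know of no earlier bound of this kind.

We use several existing ideas. A Euclidean norm of thresholded coordinates appears in the hard instance of [2]. Hiding an instance by a random rotation is standard [4, 16]. Our algorithm is a stochastic form of the hybrid proximal extragradient method [14].

## 2 Motivating Example

A rate of $1/n$ may look like the usual cost of estimating a mean. The following example shows that it is not automatic, because noise can sometimes be reused very efficiently.

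Suppose $W$ does not depend on $x$, and that $g(y)=\mathbb Ef(y-\eta\omega)$ equals $\frac c2\|y-x^*\|^2$ plus a constant. Draw $\omega_1,\dots,\omega_n$. For $S\subseteq[n]$ put $w_S=-\eta\sum_{i\in S}\omega_i$, and output
$$\hat x=2^{-n}\sum_{S}\big(w_S-\nabla f(w_S)/c\big).$$
The field $h=\nabla f-\nabla g$ satisfies $\|h\|\le L\rho$ and $\mathbb Eh(y-\eta\omega)=0$ for every $y$. If $i\in S\setminus S'$, then averaging over $\omega_i$ gives $\mathbb E\langle h(w_S),h(w_{S'})\rangle=0$. Since $\hat x-x^*=-c^{-1}2^{-n}\sum_S h(w_S)$, we get
$$\mathbb E\|\hat x-x^*\|^2\le 2^{-n}\kappa^2\rho^2 .$$

A hard instance must therefore prevent reuse. Ours has $m=2(n+1)$ hidden *target* directions. Along each target there is a local minimum at the origin, of width about $\rho$, followed by a downward slope of about $L\rho/m$. The possible noise vectors, which we call *keys*, are divided into $m$ classes. Moving along a key of class $j$ exposes the $j$-th target and no other.

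After convolution, the minimizer lies about $\kappa\rho/m$ along every target. But $n$ draws miss half of the classes, which leaves a squared error of about $m(\kappa\rho/m)^2$. The main work is to realize this picture with a function whose convolution is strongly convex on all of $\mathbb R^d$.

## 3 Main Theorem

**Definition 1 (Smoothness).** A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 2 (Algorithms).** An *exact query* at $x$ returns $f(x)$ and all existing derivatives of $f$ at $x$. A *stochastic query* also returns a fresh sample $\omega\sim W(x)$, and hence a stochastic gradient. An *$(n,T)$-algorithm* is a randomized adaptive procedure that knows $d,L,c,\eta,r$, makes at most $n$ stochastic and $T$ exact queries, and outputs a point $\hat x$.

Our hard instances satisfy a stronger condition than Assumption 1.

**Assumption 2.** The noise distribution $W$ does not depend on $x$, and $g(y)=\mathbb E_{\omega\sim W}f(y-\eta\omega)$ is $c$-strongly convex with minimizer $x^*$.

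**Theorem 1 (Main Theorem).** *There are absolute constants $b,\kappa_0>0$ such that the following holds. Let $L,c,\eta,r>0$ with $\kappa\ge\kappa_0$, and let $n\ge0$ and $k\ge1$ be integers. For some $P=O\big((\kappa(n+1))^{13}\big)$, let $d\ge(kP)^2$ and $T\le e^{d/P}$.*

*Consider the instances $(f,W)$ on $\mathbb R^d$ for which*

- *$f$ is infinitely differentiable and $L$-smooth, with a strict local minimum at $0$;*
- *Assumption 2 holds;*
- *$W$ is finitely supported on the sphere of radius $r$, and has the same moments of order at most $k$ as the uniform distribution on that sphere.*

*For every $(n,T)$-algorithm there is such an instance on which, with probability at least $0.9$,*
$$\|\hat x-x^*\|^2\ge \frac{b\,\kappa^2\rho^2}{n+1}.\tag{2}$$
*There is also such an instance on which, with probability at least $0.9$,*
$$f(\hat x)-\min f\ge b\,L\rho^2\Big(1+\frac\kappa{n+1}\Big).\tag{3}$$

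The proof is in Section 4.

**Remark.** Since $\nabla f(0)=0$, we have $\|\nabla g(0)\|\le L\rho$, and so $\|x^*\|\le\kappa\rho$. For $n=0$, inequality (2) thus says that exponentially many full-batch queries get at most a constant factor closer to $x^*$ than the local minimum at the origin. This covers gradient descent with any injected noise chosen from the first $k$ moments of $W$.

**Corollary 2 (Noise needed for the accuracy of [8]).** *Let $\kappa\ge\kappa_0$ and $\eta\le1/(2L)$. Let $n$ be the least number of stochastic gradients with which $\mathbb E\|\hat x-x^*\|^2\le\eta r^2/c$ can be guaranteed under Assumption 1, in all dimensions and with polynomially many exact queries. Then*
$$n+1=\Theta(1+\eta L^2/c).$$

Indeed, $\kappa^2\rho^2=(\eta L^2/c)(\eta r^2/c)$. The lower bound is then (2), and the upper bound follows from the next theorem.

**Theorem 3 (Matching upper bound).** *Let $f$ be $L$-smooth, and let the noise have mean zero and norm at most $r$. Suppose that either (a) Assumption 1 holds and $\eta\le1/(2L)$, or (b) Assumption 2 holds. For every $n\ge0$ there is an algorithm that starts at any $x_0$, uses $n$ stochastic gradients and $\mathrm{poly}(\kappa,n,\|x_0-x^*\|/\rho)$ exact gradients, and achieves*
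$$\mathbb E\|\hat x-x^*\|^2\le\frac{192\,\kappa^2\rho^2}{n+1}.$$
*In case (b) it also achieves $\mathbb Ef(\hat x)-\min f\le L\rho^2\big(1+\frac{96\kappa}{n+1}\big)$.*

The algorithm alternates between noiseless descent on a regularized loss and a single noisy step. Appendix C contains the details.

## 4 Proof for Theorem 1

We need one standard concentration bound.

**Theorem 4 (Spherical caps, [3, Lemma 2.2]).** *If $u$ is uniform on the unit sphere of $\mathbb R^q$ and $x\in\mathbb R^q$, then $\Pr(|\langle u,x\rangle|>\varepsilon\|x\|)\le2e^{-q\varepsilon^2/2}$.*

We first normalize. It suffices to treat $\eta=r=1$ and $0<c\le\frac12$, and to construct instances that are $C_1$-smooth for an absolute constant $C_1$. With $m=2(n+1)$, we will prove the lower bounds
$$\Omega\Big(\frac1{mc^2}\Big)\ \text{ on squared distance},\qquad \Omega\Big(1+\frac1{mc}\Big)\ \text{ on excess loss}.\tag{4}$$
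For general parameters, take $\kappa_0=2C_1$ and build the normalized instance $\tilde f$ with convexity constant $C_1/\kappa$. Then use $f(x)=(L\rho^2/C_1)\tilde f(x/\rho)$ and multiply the noise by $r$. This turns (4) into (2) and (3).

Set
$$p=\frac1m,\quad \delta=\frac1{100},\quad \Lambda=\frac{C_0m}{c},\quad R=\Lambda^2,\quad \mu=\Lambda^{-6},\quad P=\Lambda^{13},\quad K=e^{d\mu^2/16}.$$
Here $C_0$ is a large absolute constant, chosen last. All constants in $O(\cdot)$ are absolute and independent of $C_0$. Matrices and higher derivatives are measured in operator norm. Note that $T\le K$.

The argument proceeds in four steps.

**Step 1.** We build one block of the loss, with a target coordinate $t$ and key coordinates $u\in\mathbb R^N$. The noise will act on this block with probability only $p$, yet it must make the block almost convex. Write $e_i$ for the unit vector of the coordinate $u_i$.

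**Lemma 5.** *There is an absolute constant $\gamma\in(0,\frac14]$ such that, for all $N\ge1$ and $0<p\le\frac12$, some infinitely differentiable $F(t,u)$ has the following properties.*

1. *Its derivatives of orders one, two and three are $O(1)$ everywhere.*
2. *If $|u_i|\le\delta$, replacing $u_i$ by $0$ does not change $F$. Also, $F(t,0)=0$ for $|t|\le\delta$, and $F(t,0)=-\gamma pt$ for $t\ge2\delta$.*
3. *The function*
$$G(x)=(1-p)F(x)+\frac p{2N}\sum_{i,\pm}F(x\pm e_i)$$
*satisfies $\nabla^2G\succeq-O(p/N)\,I$ everywhere.*
4. *For $t\ge0$, we have $\nabla_uG(t,0)=0$ and $\gamma p\le-\partial_tG(t,0)\le2p$.*

The proof is in Appendix A.

Take $m$ blocks, with $D=mN$ key coordinates in total, and let $\Phi(X)=\sum_{j=1}^mF(X^{(j)})$ on $\mathbb R^{D+m}$. Its gradient is $O(\sqrt m)$. Its Hessian is block diagonal, so it is $O(1)$ and $O(1)$-Lipschitz.

Let $\zeta$ be uniform on the $2D$ signed unit vectors of the key coordinates. Then $\mathbb E\Phi(X+\zeta)=\sum_jG(X^{(j)})$, and therefore
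$$\mathbb E\nabla^2\Phi(X+\zeta)\succeq-O(1/D)\,I.\tag{5}$$
By property 4 and continuity, some $\tau\in[\gamma p/(2c),\,p/c]$ satisfies $2c\tau+\partial_tG(\tau,0)=0$. Let $\bar X$ have all target coordinates equal to $\tau$ and all key coordinates zero. Then
$$2c\bar X+\mathbb E\nabla\Phi(\bar X+\zeta)=0,\qquad \|\bar X\|_1\le1/c,\qquad\tau\ge1/\Lambda.\tag{6}$$

**Step 2.** We place the blocks in $\mathbb R^d$ and verify Assumption 2. To match moments we use far more keys than dimensions, so the keys are only nearly orthogonal.

**Lemma 6.** *For some $N$ with $1/\mu\le D=mN\le K$, there are unit vectors $a_1,\dots,a_D,v_1,\dots,v_m\in\mathbb R^d$ and a probability vector $\pi$ such that:*

1. *any two of the vectors have inner product at most $\mu$ in absolute value;*
2. *$|D\pi_\alpha-1|\le\mu$ for every $\alpha$;*
3. *the distribution $W$ that gives mass $\pi_\alpha/2$ to each of $\pm a_\alpha$ has the same moments of order at most $k$ as the uniform distribution on the unit sphere.*

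The proof is in Appendix B.

Let $A$ be the matrix with these vectors as rows, where the $a_\alpha$ correspond to key coordinates and the $v_j$ to target coordinates. Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$, with $\nabla\chi=O(1/R)$ and $\nabla^2\chi=O(1/R^2)$. Define
$$\varphi(x)=\Phi(Ax),\qquad f(x)=c\|x\|^2+\chi(x)\varphi(x).\tag{7}$$
For $\|x\|\le\delta$ we have $f(x)=c\|x\|^2$, so the origin is a strict local minimum.

*Smoothness.* By Gershgorin's theorem,
$$\text{any set of at most }\tfrac1{2\mu}\text{ rows has a Gram matrix with eigenvalues in }[\tfrac12,2].\tag{8}$$
Let $\|x\|\le3R$. At most $72R^2/\delta^2$ rows $a$ have $|\langle a,x\rangle|\ge\delta/2$. Otherwise $\lfloor72R^2/\delta^2\rfloor+1\le1/(2\mu)$ of them would have $\sum\langle a,x\rangle^2>18R^2\ge2\|x\|^2$, contradicting (8).

Let $\mathcal I(x)$ consist of these rows and all the targets, so that $|\mathcal I(x)|=O(\Lambda^4)$. Near $Ax$, the function $\Phi$ depends only on the coordinates in $\mathcal I(x)$. By (8), the corresponding submatrix of $A$ has norm at most $\sqrt2$. Hence, for $\|x\|\le3R$,
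$$\nabla^2\varphi(x)=O(1),\qquad\nabla\varphi(x)=O(\sqrt m),\qquad\varphi(x)=O(\sqrt m\,\|x\|).\tag{9}$$
The product rule now gives $\nabla^2f=2cI+\chi\nabla^2\varphi+O(1/\Lambda)$ everywhere. Thus $f$ is $C_1$-smooth.

*Comparison with Step 1.* Suppose $\|Y\|_1\le\Lambda$ and $x'=x+A^\top Y$ has norm at most $3R$. Put $X=Ax+Y$. Then $\|Ax'-X\|_\infty\le\mu\|Y\|_1\le\Lambda^{-5}$. Outside $\mathcal I(x')$, the coordinates of both vectors are less than $\delta$ in absolute value and do not affect $\Phi$. On $\mathcal I(x')$, the two vectors are at Euclidean distance $O(\Lambda^{-3})$. Therefore
$$\begin{aligned}\varphi(x')&=\Phi(X)+O(\Lambda^{-2}),\\ \nabla\varphi(x')&=A^\top\nabla\Phi(X)+O(\Lambda^{-3}),\\ \nabla^2\varphi(x')&=A^\top\nabla^2\Phi(X)A+O(\Lambda^{-3}).\end{aligned}\tag{10}$$

*Strong convexity.* The distribution $W$ is symmetric, so $g(y)=\mathbb E_{w\sim W}f(y+w)$. It is also within total variation distance $\mu$ of the law of $A^\top\zeta$. If $\|y\|>2R+1$, then $\nabla^2g(y)=2cI$. Otherwise, (9) and (10) give
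$$\nabla^2g(y)=2cI+\chi(y)\,A^\top\,\mathbb E\nabla^2\Phi(Ay+\zeta)\,A+O(1/\Lambda).$$
Gershgorin's theorem gives $\|A\|^2\le1+2D\mu$. By (5), the middle term is at least $-O(1/D+\mu)I=-O(\mu)I$. Since $c\ge C_0/\Lambda$, we conclude that $\nabla^2g\succeq cI$.

*The minimizer.* Let $\bar x=A^\top\bar X$. By (6), (9) and (10),
$$\nabla g(\bar x)=A^\top\big(2c\bar X+\mathbb E\nabla\Phi(\bar X+\zeta)\big)+O(\Lambda^{-3})=O(\Lambda^{-3}).$$
Strong convexity yields $\|x^*-\bar x\|=O(\Lambda^{-2})$. In particular,
$$\|x^*\|\le\Lambda,\qquad\langle v_j,x^*\rangle=\tau+O(\Lambda^{-2})\quad\text{for every }j.\tag{11}$$

**Step 3.** We show that the algorithm misses half of the targets.

Apply one uniformly random orthogonal transformation to all the rows of $A$. This preserves every conclusion of Step 2, including the moments of $W$. Draw the indices and signs of the $n$ noise samples in advance. They are independent of the transformation.

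Call a row *revealed* if it is a sampled key, or the target of a block containing a sampled key. Call all other rows *hidden*. At most $2n$ rows are revealed. The set $J$ of blocks with no sampled key has size at least $m/2$.

Call a point $x$ *blind* if $\|x\|>3R$, or if $|\langle a,x\rangle|\le\Lambda^{-2}$ for every hidden row $a$. Let $f_0$ be defined by (7) with the hidden rows replaced by zero. By property 2 of Lemma 5 and the cutoff, $f=f_0$ on a neighborhood of every blind point.

Condition on the algorithm's random seed, the indices and signs, and the revealed rows. This fixes $f_0$ and all the noise samples. It therefore fixes the queries and output of the algorithm when it is run on $f_0$. These form a list of at most $T+n+1\le2K$ points.

Let $V$ be the span of the revealed rows, and write a hidden row as $a=a^\parallel+a^\perp$ with $a^\parallel\in V$ and $a^\perp\in V^\perp$. By (8), $\|a^\parallel\|^2\le2\cdot2n\mu^2$. Under the conditioning, $a^\perp$ is uniform on a sphere of radius at most $1$ in $V^\perp$, which has dimension at least $d/2$. Fix a listed point $x$ with $\|x\|\le3R$. By Theorem 4, except with probability $2K^{-4}$,
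$$|\langle a,x\rangle|\le3R\,(2\sqrt n+1)\,\mu\le\Lambda^{-2}.$$
There are at most $2K$ rows. So all listed points are blind with probability at least $1-8K^{-2}\ge0.9$. On this event, induction over the queries shows that the runs on $f$ and $f_0$ coincide.

By averaging, there is a fixed orthogonal transformation for which the output $\hat x$ on $f$ is blind with probability at least $0.9$.

**Step 4.** We show that a blind output is a poor one.

*Distance.* If $\|\hat x\|>3R$, then $\|\hat x-x^*\|\ge R\ge1/c$ by (11), which is enough. Otherwise, for every $j\in J$,
$$\langle v_j,x^*-\hat x\rangle\ge\tau-O(\Lambda^{-2})\ge\tau/2 .$$
By (8),
$$\|\hat x-x^*\|^2\ge\frac12\cdot\frac m2\cdot\frac{\tau^2}4\ge\frac{\gamma^2}{64\,mc^2}.$$
This is the first bound in (4).

*Loss when $mc\le\gamma/2$.* It suffices to prove an excess loss of $\Omega(1/(mc))$. If $\|\hat x\|\ge R/2$, then (9) gives
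$$f(\hat x)-f(0)\ge\|\hat x\|\big(cR/2-O(\sqrt m)\big)\ge R/2\ge1/(mc).$$
Otherwise put $\sigma=\gamma p/(2c)\ge1$. Let $Y$ equal $\sigma$ on the targets of the blocks in $J$ and zero elsewhere, and let $x'=\hat x+A^\top Y$. Then $\|Y\|_1\le1/c$ and $\|x'\|\le R$. Blindness and near-orthogonality give
$$c\|x'\|^2-c\|\hat x\|^2=c\sigma^2|J|+O(\Lambda^{-2}).$$
By (10) and property 2 of Lemma 5,
$$\varphi(x')-\varphi(\hat x)=-\gamma p\sigma|J|+O(\Lambda^{-2}).$$
Adding these,
$$f(\hat x)-f(x')=\frac{\gamma^2p^2|J|}{4c}+O(\Lambda^{-2})\ge\frac{\gamma^2}{10\,mc}.$$

*Loss when $mc>\gamma/2$.* Now a constant excess loss suffices. Keep $W$, and replace (7) by
$$f(x)=c\|x\|^2-\beta(\|x-v_1\|^2),$$
where $\beta$ is a fixed smooth function with $\beta(0)=1$ that vanishes on $[\delta^2,\infty)$. After enlarging $C_1$, this function is $C_1$-smooth, and it has a strict local minimum at $0$.

The atoms of $W$ are more than $2\delta$ apart, and each has mass at most $1/D\le\mu$. For any $y$, at most one atom $w$ has $\|y+w-v_1\|\le\delta$. Hence $\nabla^2g\succeq(2c-O(\mu))I\succeq cI$.

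Repeat Step 3 with only the sampled keys revealed and with $f_0(x)=c\|x\|^2$. Again $f=f_0$ near every blind point. A blind output thus has $f(\hat x)\ge0$, whereas $f(v_1)=c-1\le-\frac12$.

This establishes (4), and with it Theorem 1. ∎

## 5 Observations on the Hard Instances

### 5.1 SGD solves them

Under Assumption 2, the update (1) is a stochastic gradient step on $g$ with variance at most $(r+L\rho)^2$. For $\eta\le1/L$, this variance is at most $4r^2$, and the map $y\mapsto y-\eta\nabla g(y)$ contracts by a factor $1-\eta c$. The standard recursion gives
$$\mathbb E\|y_t-x^*\|^2\le(1-\eta c)^{2t}\|y_0-x^*\|^2+4\eta r^2/c .$$
Take $\eta=1/(2L)$ and start at the origin. On every instance in Theorem 1, SGD reaches expected squared distance $O(\kappa\rho^2)$ in $O(\kappa\log\kappa)$ steps. Any algorithm covered by the theorem needs $n+1=\Omega(\kappa)$ for this accuracy. With no stochastic gradients, its squared distance is $\Omega(\kappa^2\rho^2)$.

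### 5.2 The loss and the noise are correlated

The loss (7) is built from the support of $W$. Such dependence is present in empirical risk minimization, where one dataset determines both the loss and the noise. Our instances are weighted finite sums, with one component $f(x)+\langle\omega,x\rangle$ for each atom $\omega$ of $W$. An exact query sees only the average of the components.

The theorem does not apply to an algorithm that is given $W$ in full, since it could generate its own samples. Nor do we claim that neural network losses resemble these instances.

## 6 Conclusion

When a loss is one point convex after convolution, $n$ stochastic gradients buy squared accuracy $\Theta(\kappa^2\rho^2/(n+1))$. In high dimension, neither exponentially many exact queries nor knowledge of the low-order noise moments improves this rate.

Section 2 shows that noise can be reused with exponential gain when the convolved loss is an isotropic quadratic. It would be interesting to know how the rate moves between these two cases as the condition number of the convolved loss grows.

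## A Proof for Lemma 5

Fix an even smooth probability density supported in $[-\delta,\delta]$. Convolve it with $(|u|-2\delta)_+$ to obtain $s(u)$, and with $\max\{z,3/8\}$ to obtain $\ell(z)$. Then:

- $s$ is even and convex, with $|s'|\le1$ and $s(u)\ge(|u|-2\delta)_+$. It vanishes for $|u|\le\delta$ and equals $|u|-2\delta$ for $|u|\ge3\delta$.
- $\ell$ is convex and nondecreasing. It is constant on $[0,\frac14]$ and equals $z$ for $z\ge\frac12$.

Fix a smooth function $\psi$ supported in $[-2\delta,2\delta]$ with $\psi(t)=t$ on $[-\delta,\delta]$. Let $\beta$ be as in Step 4. Put
$$\theta=1+t,\qquad S=\sum_is(u_i)^2,\qquad z=\sqrt{\theta^2+S},$$
and define
$$H=\ell(z)-\theta,\qquad B=\psi(t)\beta(S),\qquad F=H-\gamma p\,(t-B).$$
We require $\gamma\|\psi'\|_\infty\le\frac14$, and impose one more condition on $\gamma$ below.

The function $z$ is the Euclidean norm of a vector of nonnegative convex functions. Hence $z$ and $H$ are convex. The function $B$ is supported in
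$$Z=\{|t|\le2\delta,\ S\le\delta^2\},$$
and $\|u\|_\infty\le3\delta$ on $Z$.

**Property 1.** The gradient of $z^2$ has norm at most $2z$. Its second and third derivatives are diagonal with bounded entries, because $s''$ has compact support. For $j=1,2,3$, the $j$-th derivative of $q\mapsto\ell(\sqrt q)$ vanishes for $q<1/16$ and is $O(q^{1/2-j})$. By the chain rule, $H$ is smooth and its first three derivatives are $O(1)$. The same holds for $B$, since $\|\nabla S\|\le2\delta$ on $Z$.

**Property 2.** The function $F$ depends on $u_i$ only through $s(u_i)$. For $t\ge-\frac12$ we have $F(t,0)=-\gamma p(t-\psi(t))$.

**Property 3.** Fix a direction $h=(h_0,h_1,\dots,h_N)$, and write $H''$ and $B''$ for second derivatives along $h$. At most one of the $2N$ points $x\pm e_i$ lies in $Z$. So the shifted copies of $B$ contribute $O(p/N)$ to $\nabla^2G(x)$. If $x\notin Z$, the claim now follows from the convexity of $H$.

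Suppose $x\in Z$. Define
$$Q_1=\sum_is(u_i)s'(u_i)h_i,\qquad Q_2=\sum_i\big(s'(u_i)^2+s(u_i)s''(u_i)\big)h_i^2 .$$
By Cauchy–Schwarz, $Q_1^2\le SQ_2$. Therefore
$$|B''(x)|=\big|\psi''\beta h_0^2+4\psi'\beta'h_0Q_1+4\psi\beta''Q_1^2+2\psi\beta'Q_2\big|\le C_B(h_0^2+Q_2)\tag{12}$$
for an absolute constant $C_B$. At any point with $\theta>\frac12$,
$$z^3H''=(\theta^2+S)(h_0^2+Q_2)-(\theta h_0+Q_1)^2\ge\big(\theta\sqrt{Q_2}-\sqrt S\,|h_0|\big)^2.\tag{13}$$

We apply (13) at $x$ and at $x\pm e_i$, using the inequality $(y_1-y_2)^2\ge y_1^2/2-y_2^2$. At all these points, $\theta\in[0.98,1.02]$.

At $x$ we have $S\le10^{-4}$ and $z^3\le3$, so
$$3H''(x)\ge0.48\,Q_2-10^{-4}h_0^2 .$$
At $x\pm e_i$ we have $s(u_i\pm1)\in[0.95,1.01]$. Hence $S\ge0.9$ and $z^3\le3$ there. The $i$-th term of $Q_2$ becomes $h_i^2$ and the other terms are unchanged. With $Q_2$ still denoting its value at $x$, we obtain
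$$3H''(x\pm e_i)\ge0.45\,h_0^2-1.05\,(Q_2+h_i^2).$$
Since $H''\ge0$ and $1-p\ge p$,
$$\begin{aligned}(1-p)H''(x)+\frac p{2N}\sum_{i,\pm}H''(x\pm e_i)&\ge p\Big(H''(x)+\frac14\cdot\frac1{2N}\sum_{i,\pm}H''(x\pm e_i)\Big)\\&\ge\frac p{30}(h_0^2+Q_2)-\frac pN\|h\|^2 .\end{aligned}$$
Choose $\gamma\le1/(30C_B)$. By (12), the positive term absorbs the remaining contribution $\gamma p(1-p)B''(x)$.

**Property 4.** The function $G$ is even in each $u_i$, so $\nabla_uG(t,0)=0$. For $t\ge0$, direct calculation gives
$$-\partial_tG(t,0)=p\Big[\gamma-\gamma(1-p)\psi'(t)+\Big(1-\frac{\theta}{\sqrt{\theta^2+0.98^2}}\Big)\Big].$$
The middle term is at most $\frac14$ in absolute value and vanishes for $t\ge2\delta$. The last term lies in $[0,1]$ and exceeds $\frac14$ for $t\le2\delta$. So the bracket lies in $[\gamma,2]$. ∎

## B Proof for Lemma 6

We reweight random points by least squares, using the concentration of the empirical Gram matrix as in [5].

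Consider the polynomials of degree at most $k$, restricted to the unit sphere with its uniform probability measure. Let $\Psi=(\Psi_1,\dots,\Psi_M)$ be an orthonormal basis of this space with $\Psi_1=1$. Then $M\le(d+1)^k$. Rotation invariance makes $\|\Psi(a)\|^2$ constant in $a$, so it equals $M$.

Take $N=\lceil100M^3/\mu^2\rceil$. Then $D\ge1/\mu$ and $\log D=O(k\log d)$. On the other hand, $d\ge(kP)^2$ gives $\log K\ge k\sqrt d\,\Lambda/16$. Thus $D\le K$.

Choose all $D+m$ vectors independently and uniformly. By Theorem 4, property 1 fails with probability at most $4D^2K^{-8}<\frac12$.

Let $\Gamma=\frac1D\sum_\alpha\Psi(a_\alpha)\Psi(a_\alpha)^\top$. Then $\mathbb E\Gamma=I$ and $\mathbb E\|\Gamma-I\|_F^2\le M^2/D$. With probability at least $\frac34$,
$$\|\Gamma-I\|\le\frac{2M}{\sqrt D}\le\frac\mu{5\sqrt M},\qquad\text{and hence}\qquad\|\Gamma^{-1}-I\|\le\frac\mu{\sqrt M}.$$
Fix vectors for which both this bound and property 1 hold. With $e=(1,0,\dots,0)^\top$, set
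$$\pi_\alpha=\frac1D\Psi(a_\alpha)^\top\Gamma^{-1}e .$$
Then $|D\pi_\alpha-1|\le\sqrt M\,\|\Gamma^{-1}-I\|\le\mu$. Also $\sum_\alpha\pi_\alpha\Psi(a_\alpha)=e$, which is the mean of $\Psi$ on the sphere. So $\pi$ is a probability vector with the required moments. Symmetrizing preserves these moments, because the uniform measure is symmetric. ∎

## C Proof for Theorem 3

In case (a), the map $x\mapsto y+\eta\nabla f(x)$ is a $\frac12$-contraction. So every $y$ equals $x-\eta\nabla f(x)$ for a unique $x$, and we write $W_y=W(x)$. In case (b), let $W_y=W$.

Put $\mathcal V(y)=\mathbb E_{\omega\sim W_y}\nabla f(y-\eta\omega)$. Let $\Delta(y)=\frac c2\|y-x^*\|^2$ in case (a), and $\Delta(y)=g(y)-g(x^*)$ in case (b). In both cases $\Delta$ is convex, $\Delta(y)\ge\frac c2\|y-x^*\|^2$, and
$$\|\mathcal V(y)-\nabla f(y)\|\le L\rho,\qquad\langle\mathcal V(y),y-x^*\rangle\ge\tfrac c2\|y-x^*\|^2+\Delta(y).\tag{14}$$

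**The algorithm.** Run gradient descent to find $z_1$ with $\|\nabla f(z_1)\|\le L\rho$. Then, for $i=1,\dots,n$, with $\lambda_i=ci/2$:

1. Using exact gradients, find $y_i$ with $\|\nabla f(y_i)+\lambda_i(y_i-z_i)\|\le L\rho$.
2. Draw $\omega_i\sim W_{y_i}$ and compute $q_i=\nabla f(y_i-\eta\omega_i)$.
3. Set $z_{i+1}=z_i-q_i/\lambda_i$.

Output $\hat x=\sum_iiy_i/\sum_ii$, or $\hat x=z_1$ if $n=0$.

**Accuracy.** Write $E_i=\|z_i-x^*\|^2$. Since $\|\mathcal V(z_1)\|\le2L\rho$, (14) gives $E_1\le4\kappa^2\rho^2$ and $\Delta(z_1)\le2c\kappa^2\rho^2$.

Expanding squares,
$$E_{i+1}=E_i-\frac2{\lambda_i}\langle q_i,y_i-x^*\rangle-\|z_i-y_i\|^2+\|z_{i+1}-y_i\|^2 .$$
The choice of $y_i$ and the bound $\|q_i-\nabla f(y_i)\|\le L\rho$ give $\|z_{i+1}-y_i\|\le2L\rho/\lambda_i$. By Cauchy–Schwarz,
$$\frac2i\|y_i-x^*\|^2+\|z_i-y_i\|^2\ge\frac2{i+2}E_i .$$
With $\xi_i=\langle q_i,y_i-x^*\rangle-\frac c2\|y_i-x^*\|^2$, we therefore have
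$$E_{i+1}\le\frac i{i+2}E_i-\frac4{ci}\,\xi_i+\frac{16\kappa^2\rho^2}{i^2}.\tag{15}$$
By (14), $\mathbb E\xi_i\ge\mathbb E\Delta(y_i)\ge0$. Take expectations in (15), multiply by $(i+1)(i+2)\in[i^2,6i^2]$, and sum over $i$:
$$\frac4c\sum_{i=1}^ni\,\mathbb E\Delta(y_i)\le2E_1+96n\kappa^2\rho^2\le96(n+1)\kappa^2\rho^2 .$$
For $n\ge1$, convexity gives $\mathbb E\Delta(\hat x)\le48c\kappa^2\rho^2/n$. Thus, for every $n\ge0$,
$$\mathbb E\Delta(\hat x)\le\frac{96\,c\kappa^2\rho^2}{n+1}.$$
This proves the distance bound. In case (b), smoothness and $\mathbb E\omega=0$ give $|f-g|\le L\rho^2/2$, which proves the loss bound.

**Number of exact gradients.** By (14),
$$\langle\nabla f(y),y-x^*\rangle\ge c\|y-x^*\|^2-L\rho\|y-x^*\| .$$
Letting $y\to x^*$ shows that $\|\nabla f(x^*)\|\le L\rho$. Integrating along rays shows that $\min f\ge f(x^*)-\kappa L\rho^2/2$. Hence
$$f(y)-\min f=O\big(L\|y-x^*\|^2+\kappa L\rho^2\big).\tag{16}$$
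Gradient descent with step $1/L$ therefore finds $z_1$ in $O(\|x_0-x^*\|^2/\rho^2+\kappa)$ steps.

Since $\|q_i-\mathcal V(y_i)\|\le2L\rho$, we always have $\xi_i\ge-2c\kappa^2\rho^2$. So (15) gives $E_{i+1}\le\frac i{i+2}E_i+24\kappa^2\rho^2/i$. By induction, $E_i\le36\kappa^2\rho^2$ on every run.

To find $y_i$, start at $z_i$ and run gradient descent with step $1/(L+\lambda_i)$ on $f(y)+\frac{\lambda_i}2\|y-z_i\|^2$. By (16), within $O(\kappa^2+i\kappa)$ steps it reaches a point $\tilde y$ where this function has gradient norm at most $L\rho/2$. In case (b), take $y_i=\tilde y$.

In case (a), we also need the point at which to request the noise. Iterate $x\leftarrow\tilde y+\eta\nabla f(x)$ from $x=\tilde y$. The residual $\|x-\eta\nabla f(x)-\tilde y\|$ at least halves at each step. It starts at $\eta\|\nabla f(\tilde y)\|=O(\kappa\rho)$, because
$$\|\nabla f(\tilde y)\|^2\le2L\big(f(\tilde y)-\min f\big)\le2L\big(f(z_i)-\min f\big).$$
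After $O(\log(\kappa+i))$ steps, the residual is at most $L\rho/(2(L+\lambda_i))$. Then $y_i=x-\eta\nabla f(x)$ meets the requirement of step 1, and a stochastic query at $x$ returns a sample from exactly $W_{y_i}$. ∎
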